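# The High-Multiplicity Torch Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the torch problem, $N$ people who share one torch must get over a bridge of capacity $C$ in the least total time. Backhouse and Truong solved it in time $O(N^2)$ by replacing sequences of trips with bags of trips. We determine its complexity when the input is also a bag: there are $d$ distinct integer crossing times, and the times, their multiplicities and the capacity are written in binary. The number of people may then be exponential in the length $L$ of the input.

In this form the problem is NP-complete. It can nevertheless be solved exactly in time $2^{O(\sqrt B)}\,\mathrm{poly}(L)$ when the $C$ fastest people have $B$-bit times, whatever the number of people, the capacity and the other times. The exponent $\sqrt B$ may be replaced by $d$ or by $\log C$. These bounds use a recent single-exponential algorithm for mixed-integer programming; the classical algorithm costs a logarithmic factor in the exponent. Under the Exponential Time Hypothesis, all three exponents are optimal up to constant factors. The algorithm rests on a formula for the shortest time in which no individual person appears.

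---

The problem we study is the following.

> A crowd has to cross a bridge at night with a single torch. Every crossing, in either direction, is made by at most $C$ people carrying the torch, and takes as long as the slowest of them needs. For $1\le j\le d$, exactly $m_j$ people need time $\tau_j$. Given $C$ and the pairs $(\tau_j,m_j)$ in binary, find a quickest way to get everyone over.

The rules are those of the familiar puzzle. Rote [Rot02] solved the case $C=2$. Backhouse [Bac08] and Backhouse and Truong [BT15] solved the general case by dynamic programming, in time quadratic in $N=m_1+\dots+m_d$.

These solutions differ in kind. For $C=2$ there is a greedy rule, and a binary search finds the point where it switches strategy [Bac11]. Nobody has to be considered individually. For larger capacities the dynamic program goes through the people one at a time. Backhouse and Truong close by suggesting that there should be structure to exploit here too. Writing the input as a bag tests how much structure there is, since an efficient algorithm can then spend only time polynomial in $\log N$.

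A small example shows an obstacle. Let $C=6$, and let four people need 9 minutes, two need 13, and $6W$ need a very long time $\Lambda$. The crossing takes at least $W(\Lambda+15)+13$ minutes, and this bound is attained precisely when $W$ is a sum of threes and fives. We show that every such coin problem can be hidden in a torch problem. We also show that this is the only obstacle, and that it can be made large only by specifying the times very precisely.

Assume throughout that $2\le C<N$, that $m_j\ge1$, and that $0\le\tau_1<\dots<\tau_d$ are integers. Logarithms have base 2. Let $\tau_b$ be the time of the $C$-th fastest person. The *precision* $B$ is the least positive integer such that
$$\tau_b-\tau_1<2^B(\tau_j-\tau_{j-1})\qquad\text{for all }j\text{ with }2\le j\le b .$$
So $B$ is at most the number of binary digits of $\tau_b$.

**Theorem 1** Let $L$ be the length of the input and let $\kappa=\min\{d,\lceil\log C\rceil,\lceil\sqrt B\,\rceil\}$.

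(a) The problem reduces, in deterministic time $2^{O(\kappa)}\mathrm{poly}(L)$, to solving mixed-integer linear programs, each of size $\mathrm{poly}(L)$ and with $O(\kappa)$ integer variables. Hence the shortest time, and a compact description of a bag of forward trips achieving it, can be computed in time $2^{O(\kappa)}\mathrm{poly}(L)$ using the algorithm of [IP26], or in time $\kappa^{O(\kappa)}\mathrm{poly}(L)$ using that of [Len83, Kan87].

(b) Deciding whether the shortest time is at most a given number is NP-complete.

(c) Unless the Exponential Time Hypothesis fails, no algorithm computes the shortest time in time $2^{o(d+\log N+\sqrt{\log\tau_d})}\,\mathrm{poly}(L)$.

In particular, the problem is polynomial in $L$ for every fixed capacity. It is also polynomial for arbitrary capacity if the times of the $C$ fastest people are polynomially bounded.

The closest earlier work is [BT15], from which we use one theorem. The term "high multiplicity" is from Hochbaum and Shamir [HS91]. The general method of Goemans and Rothvoss [GR20] for such problems is polynomial when the number of types is fixed, whereas our $d$ is unrestricted. Thang and Sayson [TS26] recently found a closed formula for capacity 3 and times $1,\dots,N$. The weights of section 1.1 appear in their paper, as does the idea of pricing trips that we use in lemma 26. Other borrowed techniques are credited where they are used.

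## 1 Outline Strategy

Our solution passes from sequences of trips to bags of trips, and from bags to vectors of $d$ numbers. This section recalls the first step and outlines the rest.

### 1.1 Sequences and Covers

Number the people from 1 to $N$ in nondecreasing order of time, and write $t(p)$ for the time of person $p$. A *trip* is a set $T$ of at most $C$ people. Its time, $\mathrm{time}(T)$, is the greatest time of a member, or 0 if $T$ is empty.

A *putative sequence* alternates non-empty forward and return trips, starting and finishing with a forward trip. Each trip is made by people on the same bank as the torch, and at the end everyone is across. Let $\mathrm{Opt}$ be the least total time of a putative sequence.

A *cover* is a bag $F$ of trips in which every person occurs and which satisfies

$$\sum_{T\in F}(|T|-1)=N-1. \tag{2}$$

It is *regular* if all its trips have at least two members. Regular covers are exactly the regular bags of [BT15]. They have at most $N-1$ trips.

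Let $f(p)$ be the number of trips of $F$ containing $p$. Put $\mathrm{weight}(T)=\mathrm{time}(T)+\sum_{p\in T}t(p)$ and

$$\mathrm{cost}(F)=\sum_{T\in F}\mathrm{time}(T)+\sum_p(f(p)-1)\,t(p)=\sum_{T\in F}\mathrm{weight}(T)-\sum_p t(p). \tag{3}$$

**Theorem 4** ([BT15, theorem 30]) Every regular cover $F$ is the bag of forward trips of a putative sequence in which each return trip is made by one person. The total time of that sequence is $\mathrm{cost}(F)$. □

The proof in [BT15] is constructive. It therefore suffices for an algorithm to describe a regular cover; the sequence itself may be exponentially long.

**Lemma 5** For every cover there is a regular cover of no greater cost. If all times are strictly positive, every cheapest cover is regular.

**Proof** Suppose a cover $F$ has a trip $T$ with $|T|\le1$. Since $N>C$, (2) gives $|F|\ge2$. The sizes of the trips then add up to $N+|F|-1>N$, so some person $p$ occurs twice.

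If $T$ is empty, delete $T$ and one occurrence of $p$. If $T=\{q\}$ and $q$ also occurs elsewhere, delete $T$. If $T=\{q\}$ and $q$ occurs nowhere else, delete $T$ and replace one occurrence of $p$ by $q$.

Each change gives a cover with fewer trips. The cost falls by at least $t(p)$, $2t(q)$ and $t(p)$, respectively. Repeat until the cover is regular. □

### 1.2 Outline Transformations

1. Theorem 9 expresses $\mathrm{Opt}$ as the minimum of an explicit function of $d$ integers. These integers count the forward trips of each duration.
2. Theorem 14 shows that, in some optimal solution, only $O(\kappa)$ durations below $\tau_b$ occur among the forward trips. It also lists $2^{O(\kappa)}d^2$ possibilities for them.
3. Lemma 23 shows that all the other durations together need only three more integer variables. This gives theorem 1(a).
4. Section 5 encodes coin problems as torch problems, which gives theorem 1(b) and (c).

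### 1.3 Terminology

The people with time $\tau_j$ form *class* $j$. The class of a non-empty trip is that of its slowest member. A *seat* is one occurrence of a person in a trip. With $\tau_0=0$, put
$$M_j=m_1+\dots+m_j,\qquad D_j=N-M_{j-1},\qquad \Delta_j=\tau_j-\tau_{j-1}.$$
Thus $D_j$ counts the people of class at least $j$, and $M_0=D_{d+1}=0$. The index $b$ satisfies $M_{b-1}<C\le M_b$. Classes below $b$, and trips of those classes, are called *fast*. For $0\le c<b$ we write $s_c=C-M_c$, which is positive.

## 2 Sequences Versus Profiles

The *profile* of a putative sequence is the vector $K=(K_1,\dots,K_d)$ in which $K_j$ is the number of forward trips of class at least $j$. We always put $K_{d+1}=0$ and $k_j=K_j-K_{j+1}$. This section shows that the search can be confined to profiles.

**Definition 6 (Admissible)** An integer vector $K$ is *admissible* if

(a) $K_1\ge\dots\ge K_d$;

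(b) $CK_j\ge D_j$ for all $j$;

(c) $\sum_{j<b}M_jk_j+CK_b\ge N+K_1-1$. □

For $0\le c<b$ and $c<h\le d+1$, define

$$E_{c,h}(K)=K_1-1-\sum_{j=1}^{c}m_j(K_j-1)+D_h-s_cK_h,\qquad E_c(K)=\max_{c<h\le d+1}E_{c,h}(K). \tag{7}$$

We omit the argument $K$ when it is clear. For admissible $K$ we have $E_0=K_1-1\ge0$. The objective function is

$$\Phi(K)=\sum_{j=1}^d\Delta_jK_j+\sum_{c=0}^{b-1}\Delta_{c+1}\max\{0,E_c(K)\}. \tag{8}$$

**Theorem 9** $\mathrm{Opt}$ equals the minimum of $\Phi$ over admissible vectors. It also equals the least cost of a cover.

**Example 10** Take $C=3$ and the times $1,1,4,4,4$, an instance from [BT15]. Here $d=b=2$. For $K=(2,2)$ we have $E_0=1$, $E_1=0$ and $\Phi=9$. For $K=(3,1)$ we have $E_0=2$, $E_1=0$ and $\Phi=8$. These are the best times with three and with five crossings. □

Both halves of the proof use another form of (7). Since $\sum_{j<h}\min\{M_j,M_c\}k_j=\sum_{i\le c}m_i(K_i-K_h)$,

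$$E_{c,h}=K_1-1+M_c-\sum_{j<h}\min\{M_j,M_c\}\,k_j-(CK_h-D_h). \tag{11}$$

### 2.1 Counting Return Trips

The lower bound applies to every putative sequence. No normal form is needed.

**Lemma 12** The profile $K$ of a putative sequence is admissible, and the sequence takes time at least $\Phi(K)$.

**Proof** Property 6(a) is clear. Property 6(b) holds because the $D_j$ slowest people all need seats in forward trips of class at least $j$. There are $K_1-1$ return trips, and each person goes forward once more than they return. So there are at least $N+K_1-1$ forward seats. A trip of class $j$ has at most $\min\{M_j,C\}$ members, which gives 6(c).

The forward trips take time $\sum_j\Delta_jK_j$. For $c<b$ and $h>c$, we have

$$
\begin{array}{ll}
 & \text{the number of return trips of class greater than } c\\
\ge & \quad\{\ \text{every other return trip includes one of the first } M_c \text{ people}\ \}\\
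 & K_1-1-(\text{return seats of the first } M_c\text{ people})\\
= & \quad\{\ \text{each of them has one more forward seat than return seats}\ \}\\
 & K_1-1+M_c-(\text{forward seats of the first } M_c\text{ people})\\
\ge & \quad\{\ \text{a trip of class } j<h \text{ seats at most } \min\{M_j,M_c\}\text{ of them;}\\
 & \qquad\text{the other forward trips leave them at most } CK_h-D_h\text{ seats; (11)}\ \}\\
 & E_{c,h}.
\end{array}
$$

The total return time is the sum, over $0\le c<d$, of $\Delta_{c+1}$ times the number of return trips of class greater than $c$. It is therefore at least the second sum in (8). □

### 2.2 Filling the Trips

We next show that these bounds can be met for all $c$ simultaneously. The *composition* of a trip records how many members it has from each class.

**Lemma 13** For every admissible $K$ there is a cover of cost at most $\Phi(K)$. Such a cover, described by $O(d^2)$ compositions and their multiplicities, can be computed from $K$ in polynomial time.

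**Proof** Create $k_j$ empty trips labelled $j$, for each $j$. Form a network with the following arcs:

- from a source to each person;
- from each person of class $i$ to each trip with label at least $i$, with capacity 1;
- from each trip to a sink, with capacity $C$.

In *stage* $c$, where $0\le c\le b$, the source arcs of the first $M_c$ people have infinite capacity. The other source arcs have capacity 1.

Consider a cut of finite capacity in stage $c$. The first $M_c$ people are on its source side. Let $h$ be the least integer that exceeds $c$ and the labels of all trips on the sink side. The cut contains:

- the sink arc of every trip with label at least $h$;
- for each trip with label $j<h$, either its sink arc or $\min\{M_j,M_c\}$ arcs from the first $M_c$ people;
- for each person in classes $c+1,\dots,h-1$, either that person's source arc or an arc to a sink-side trip labelled $h-1$.

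These arcs are distinct, so the capacity of the cut is at least
$$CK_h+\sum_{j<h}\min\{M_j,M_c,C\}\,k_j+M_{h-1}-M_c .$$
For $c<b$ this equals $N+K_1-1-E_{c,h}$, by (11). For $c=b$ it is at least $N+K_1-1$, by 6(c).

Go through the stages in order. In each, augment the flow one unit at a time along simple paths until it is maximum. Stop altogether when its value reaches $N+K_1-1$. An augmentation never decreases the flow on a source arc. The cut bound shows three things. Stage 0 gives every person a seat. The target value is reached by the end of stage $b$. For $c<b$, at most $\max\{0,E_c\}$ augmentations take place after stage $c$.

The final flow fills the $K_1$ trips so that (2) holds, and so defines a cover. Let $n_c$ be the number of augmentations in stage $c$. For $c\ge1$, each gives an extra seat to someone of class at most $c$. Hence
$$\sum_p(f(p)-1)\,t(p)\le\sum_{c=1}^b\tau_cn_c=\sum_{c=0}^{b-1}\Delta_{c+1}(n_{c+1}+\dots+n_b)\le\sum_{c=0}^{b-1}\Delta_{c+1}\max\{0,E_c\}.$$
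The times of the trips add up to at most $\sum_j\tau_jk_j=\sum_j\Delta_jK_j$. The cost is thus at most $\Phi(K)$.

For the computation, let $y_{ij}$, where $i\le j$, stand for the number of seats of class $i$ in trips labelled $j$. Minimise $\sum_{i,j}\tau_iy_{ij}$ subject to
$$0\le y_{ij}\le m_ik_j,\qquad\sum_iy_{ij}\le Ck_j,\qquad\sum_jy_{ij}\ge m_i,\qquad\sum_{i,j}y_{ij}=N+K_1-1.$$
This is a minimum-cost flow problem on $O(d)$ nodes, so an integral optimum can be found in polynomial time. The cover constructed above supplies a feasible solution.

For each $j$ with $k_j>0$, deal the seats cyclically to the $k_j$ trips, one class after another. Each trip receives at most $m_i$ seats of class $i$, and at most $C$ in all. The composition changes only where the dealing of a class ends, so at most $d+1$ compositions arise for each $j$.

Finally, go through all the trips in order and hand the seats of each class cyclically to its members. Everyone gets a seat, and nobody gets two in one trip. By (3) and the optimality of $y$, this cover also costs at most $\Phi(K)$. □

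**Proof of theorem 9** By lemma 12, $\mathrm{Opt}$ is at least the minimum of $\Phi$. By lemma 13, that minimum is at least the least cost of a cover. By lemma 5 and theorem 4, the least cost of a cover is at least $\mathrm{Opt}$. □

## 3 The Optimisation Problem

We now have to minimise $\Phi$ over the admissible vectors. In this section and the next we assume that all times are strictly positive.

To arrange this, replace each time $t$ by $2Nt+1$. This changes neither the classes nor $B$. The new cost of a regular cover $F$ is $2N\cdot\mathrm{cost}(F)+2|F|-1$, where $|F|<N$. By lemma 5, a cheapest cover for the new times is regular and is also cheapest for the old times.

Let $S$ be a set of fast classes. Say that $K$ is *supported on* $S$ if $k_j=0$ for every fast class $j$ outside $S$. The goal of this section is the following.

**Theorem 14** In time $2^{O(\kappa)}\mathrm{poly}(L)$ one can list $2^{O(\kappa)}d^2$ sets of fast classes, each of size $O(\kappa)$, with this property: some admissible $K$ with $\Phi(K)=\mathrm{Opt}$ and $K_1\le N$ is supported on a listed set.

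### 3.1 Isolating Shuttles

A *shuttle* of size $a$ is the trip $\{1,\dots,a\}$, where $2\le a\le M_{b-1}$. Its weight is
$$g(a)=t(a)+\sum_{p\le a}t(p).$$

**Lemma 15** Some cheapest cover consists of a bag $F_0$ and a bag of shuttles, where $F_0$ includes every person and has at most one fast trip. Moreover, in any cheapest cover with $n$ trips that are not fast, there are at most $2n+1$ trips altogether.

**Proof** Take any cheapest cover. If it has fast trips, single out one of them, $U$. For each other fast trip $T$ in turn, replace the pair $U,T$ by $U\cup T$ and $\{1,\dots,|U\cap T|\}$. The union becomes the new $U$; it has at most $M_{b-1}<C$ members. Everyone still occurs, and (2) is preserved.

The cost does not rise. Indeed, $\mathrm{weight}(U\cup T)+\mathrm{weight}(U\cap T)\le\mathrm{weight}(U)+\mathrm{weight}(T)$, and an initial segment has the least weight among sets of its size. The result is a cheapest cover. By lemma 5 it is regular, so the initial segments are shuttles. Let $F_0$ consist of the trips that are not fast, together with $U$ if it exists.

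Everyone occurs in $F_0$, so $F_0$ contributes at least $N-|F_0|$ to (2). Each shuttle contributes at least 1. There are therefore at most $|F_0|-1\le n$ shuttles. The construction did not change the number of trips. □

Fix such an $F_0$. Its shuttles may be replaced by any others with the same value of $\sum(a-1)$, and the result is still a cover. Choosing the shuttles is thus an integer knapsack problem.

To break ties, compare bags of sizes first by $\sum g(a)$, then by $\sum a^2$, and then lexicographically by their vectors of multiplicities. This is a total order, and adding the same bag to both sides preserves a comparison. Let $H$ be the first bag in this order with the required value of $\sum(a-1)$. Together with $F_0$, it gives a cheapest cover.

Every sub-bag of $H$ comes first among the bags of shuttle sizes with the same number of elements and the same sum. Otherwise we could exchange it for an earlier one. We call this the *exchange property*.

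### 3.2 Choosing Classes

Suppose $H$ is non-empty. Let $A$ be its greatest element, and let $e$ be the class of person $A$.

If $a\in H$ and $1\le r\le(A-a)/2$, then replacing $a,A$ by $a+r,A-r$ strictly reduces the sum of squares. By the exchange property it must strictly increase the weight:

$$g(a+r)-g(a)>g(A)-g(A-r). \tag{16}$$

This inequality leaves few possibilities for $a$.

**Definition 17 (Candidates)** For a fast class $e$ and $j\le e$, put $u_j=\tau_e-\tau_j$. Call a class $j<e$ *steep* if $u_j>2u_{j+1}$. Let $J_e$ be the set of steep classes $j$ such that $M_j\ge2$ and, for every steep class $i>j$,
$$2u_j>u_i\cdot\min\{M_i-M_j,\ M_{e-1}+1-M_i\}.$$
□

**Lemma 18** If $a\in H$ and person $a$ has class $j<e$, then $a=M_j$ and $j\in J_e$.

**Proof** If $a=A-1$, then $j=e-1$ and $a=M_j$. This class is steep because $u_e=0$. Otherwise, (16) with $r=1$ gives
$$2t(a+1)-t(a)>2t(A)-t(A-1)\ge\tau_e .$$
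That is, $u_j>2(\tau_e-t(a+1))$. This is impossible if person $a+1$ has class $j$. So again $a=M_j$ and $j$ is steep. In both cases $M_j=a\ge2$.

Now let $i>j$ be steep, and let $r$ be the minimum in definition 17. Then $r\ge1$ and $a+r\le M_i\le A-r$. We calculate:

$$
\begin{array}{ll}
 & u_j+r\tau_i\\
\ge & \quad\{\ t(a+r)-t(a)\le u_j\text{, and persons } a+1,\dots,a+r\text{ have class at most } i\ \}\\
 & g(a+r)-g(a)\\
> & \quad\{\ (16)\ \}\\
 & g(A)-g(A-r)\\
\ge & \quad\{\ \text{persons } A-r+1,\dots,A\text{ have class greater than } i\ \}\\
 & r\tau_{i+1}.
\end{array}
$$

Hence $u_j>r(u_i-u_{i+1})>ru_i/2$. □

Put $\beta=\lceil\sqrt B\,\rceil$. Call the gap between consecutive members $j<i$ of $J_e$ *wide* if $M_i-M_j\ge2^{\beta+1}$. The wide gaps divide $J_e$ into *clusters*.

**Lemma 19** For every fast class $e$, the set $J_e$ has at most $B$ members and at most $\beta+1$ clusters.

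**Proof** By the definition of $B$, the ratio of any two of $u_1,\dots,u_{e-1}$ is less than $2^B$. From one member of $J_e$ to the next, $u_j$ more than halves. So $|J_e|\le B$.

Consider a wide gap $j<i$ other than the last wide gap. A later wide gap lies between $M_i$ and $M_{e-1}$. Both terms of the minimum in definition 17 are therefore at least $2^{\beta+1}$, and so $u_j>2^\beta u_i$. Since $B\le\beta^2$, this can happen at most $\beta-1$ times. Hence there are at most $\beta$ wide gaps. □

### 3.3 Listing the Possibilities

We bound the number of shuttle sizes by counting subsets, as in the argument of Eisenbrand and Shmonin [ES06] for sparse solutions of integer programs. The clusters make the count small, and they also allow the solutions to be listed.

**Proof of theorem 14** The cover formed from $F_0$ and $H$ is cheapest and regular. By theorems 4 and 9 and lemma 12, it yields an admissible profile $K$ with $\Phi(K)=\mathrm{Opt}$ and $K_1<N$. It suffices to list a set that contains the classes of its fast trips. There are three cases, according to which term determines $\kappa$.

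*Suppose $\kappa=\beta$.* Assume first that $H$ is non-empty. Identify a subset $Y$ of $J_e$ with the bag of sizes $\{M_j:j\in Y\}$. The *signature* of $Y$ consists of the number of its members in each cluster, together with the sum $\sum_{j\in Y}M_j$.

Each $M_j$ exceeds the least such number in its cluster by less than $B\,2^{\beta+1}$. Once the numbers of members in the clusters are fixed, the sum therefore takes at most
$$B^2\,2^{\beta+1}\le2^{3\beta+3}$$
values. Here we used $B\le\beta^2\le2^{\beta+1}$.

Let $X$ be the set of classes below $e$ that occur among the shuttles of $H$. By lemma 18, $X\subseteq J_e$, and each subset of $X$ is a sub-bag of $H$. By the exchange property, each subset of $X$ is the first subset of $J_e$ with its signature. In particular, distinct subsets of $X$ have distinct signatures.

Let $X$ have $x_\ell$ members in cluster $\ell$. Using $x+1\le2^{x/2+1}$ and lemma 19, we get
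$$2^{|X|}\le2^{3\beta+3}\prod_\ell(x_\ell+1)\le2^{3\beta+3}\,2^{|X|/2+\beta+1}.$$
Hence $|X|\le8\beta+8$. The subsets of $J_e$ of at most this size have at most
$$\binom{9\beta+9}{\beta+1}2^{3\beta+3}\le2^{12\beta+12}$$
signatures.

The first subset with each of these signatures can be found by dynamic programming. Introduce the members of $J_e$ one at a time, and keep only the first subset found for each signature within the size bound. This is correct because adding a member preserves comparisons. One of the subsets retained at the end is $X$.

The algorithm does this for every fast class $e$. It lists $Y\cup\{e,j_0\}$ for every retained subset $Y$ and every fast class $j_0$. The class $j_0$ accounts for the possible fast trip in $F_0$. To allow for $H$ being empty, it also lists the empty set and each singleton $\{j_0\}$.

*Suppose $\kappa=\lceil\log C\rceil$.* Proceed in the same way, but take the signature of $Y$ to be just its size and its sum. The size is less than $C$ and the sum is less than $C^2$. So there are at most $C^3$ signatures, and $2^{|X|}\le C^3$.

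*Suppose $\kappa=d$.* List just the set of all fast classes. □

## 4 Constructing an Optimal Profile

Theorem 14 leaves few fast classes, but there may be many others. We now show that nearly all of their variables can be allowed to take real values.

### 4.1 Removing the Maxima

The first step removes the terms $\max\{0,\cdot\}$ from (8).

**Lemma 20** If $K$ is admissible, then $E_0\ge E_1\ge\dots\ge E_{b-1}$.

**Proof** Let $c+1<b$ and $h>c+1$. By (7),
$$E_{c+1,h}=E_{c,h}+m_{c+1}(K_h-K_{c+1}+1).$$
If $K_h<K_{c+1}$, this is at most $E_{c,h}$. If $K_h=K_{c+1}$, it is at most $E_{c,c+1}$, because $D_{c+1}\ge D_h+m_{c+1}$. □

A *case* consists of indices $c$ and $h$ with $0\le c<b$ and $c<h\le d+1$. When $c<b-1$ it also includes an index $h'$ with $c+1<h'\le d+1$. An admissible $K$ *belongs* to the case if $E_{c,h}\ge0$ and, when $c<b-1$, also $E_{c+1}=E_{c+1,h'}\le0$.

There are $O(d^3)$ cases. Every admissible vector belongs to one: take the greatest $c$ with $E_c\ge0$, and let $h$ and $h'$ attain the maxima in (7). By lemma 20, a vector belonging to a case satisfies

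$$\Phi(K)=\sum_{j=1}^d\Delta_jK_j+\sum_{i=0}^{c}\Delta_{i+1}E_i(K). \tag{21}$$

The second step deals with the maximum inside $E_i$. Constraints of this shape are called mixing sets. The idea of turning them into difference constraints by splitting up the remainders is from [MW03, CDEW09]. We give the short derivation that we need.

For integers $x$ and $s\ge1$, Hermite's identity says that $x=\sum_{\rho=0}^{s-1}\lfloor(x+\rho)/s\rfloor$. Apply it with $s=s_i$ and $x=\max_{j>i}(D_j-s_iK_j)$. As $\rho$ runs from 0 to $s_i-1$, each number $\lfloor(D_j+\rho)/s_i\rfloor$ changes at most once. So the range of $\rho$ splits into at most $d+1$ easily computed intervals $I$, on each of which these numbers have constant values $q_{i,I,j}$. For integral $K$,

$$\max_{i<j\le d+1}(D_j-s_iK_j)=\sum_I|I|\max_{i<j\le d+1}(q_{i,I,j}-K_j). \tag{22}$$

### 4.2 Mixed-Integer Solution

**Lemma 23** Let $S$ be a set of fast classes. Minimising $\Phi$ over admissible vectors supported on $S$ with $K_1\le N$ reduces in polynomial time to $O(d^3)$ mixed-integer linear programs, each with at most $|S|+3$ integer variables.

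**Proof** We write one program for each case. Its variables are $K_1,\dots,K_d$ and a variable $z_{i,I}$ for each $i\le c$ and each interval $I$ in (22). It minimises
$$\sum_j\Delta_jK_j+\sum_{i=0}^c\Delta_{i+1}\Big(K_1-1-\sum_{j\le i}m_j(K_j-1)+\sum_I|I|\,z_{i,I}\Big)$$
subject to the following constraints. Those mentioning $h'$ are omitted when $c=b-1$.

(a) $N\ge K_1\ge\dots\ge K_d$; $\ K_j\ge\lceil D_j/C\rceil$ for all $j$; and $K_j=K_{j+1}$ for fast classes $j\notin S$.

(b) $z_{i,I}\le N$, and $z_{i,I}+K_j\ge q_{i,I,j}$ for $i<j\le d+1$.

(c) $K_j-K_{h'}\ge\lceil(D_j-D_{h'})/s_{c+1}\rceil$ for $c+1<j\le d+1$.

(d) Property 6(c), $\ E_{c,h}\ge0$ and $E_{c+1,h'}\le0$.

Only the variables $K_j$ with $j\in S\cup\{b,h,h'\}$ are required to be integers.

For integral $K$, constraint (c) says that $E_{c+1}=E_{c+1,h'}$. So (a), (c) and (d) say that $K$ is admissible, is supported on $S$, has $K_1\le N$ and belongs to the case. The least values of $z$ allowed by (b) are the maxima on the right of (22); they are at most $N$ because $q_{i,I,j}\le D_j$. With these values the objective equals $\Phi(K)$, by (21) and (22).

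It remains to show that nothing is gained by making the other variables fractional. Take an optimal solution of the program, if it is feasible. By the equations in (a), all of $K_1,\dots,K_b,K_h,K_{h'}$ are integers. Fix their values. They are the only variables that occur in (d).

Now change the sign of each $z_{i,I}$. Every remaining constraint bounds either one variable or the difference of two variables by an integer. Such a system is totally unimodular. The remaining linear program therefore has an integral optimum, which can be found in polynomial time.

The best of these integral solutions, over all cases, is the required vector. □

We use the following known bounds. The second is from a recent preprint.

**Theorem 24** A rational mixed-integer linear program of length $\ell$, with $n$ integer variables and any number of real variables, can be solved deterministically in time $n^{O(n)}\mathrm{poly}(\ell)$ [Len83, Kan87], and in time $2^{O(n)}\mathrm{poly}(\ell)$ [IP26]. □

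**Proof of theorem 1(a)** Make the times strictly positive, as at the start of section 3. Apply lemma 23 to each set listed by theorem 14, solving the programs by theorem 24. Keep the best vector $K$. By theorems 9 and 14, $\Phi(K)=\mathrm{Opt}$.

Lemma 13 turns $K$ into a cheapest cover, described by $O(d^2)$ compositions. This cover is regular by lemma 5, and it is cheapest for the original times as well. Its cost is computed from the compositions, and theorem 4 schedules it. □

### 4.3 Approximate Solutions

Rounding the times reduces the precision. This gives an approximation scheme whose dependence on the accuracy is subpolynomial. It also gives, for every capacity, an approximate counterpart of the binary search for capacity 2.

**Corollary 25** Let $Q\ge2$ be an integer.

(a) A regular cover of cost at most $(1+5/Q)\,\mathrm{Opt}$ can be found in time $2^{O(\sqrt{\log Q})}\mathrm{poly}(L)$, using [IP26].

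(b) Given random access to a sorted array of $N$ non-negative integer times, a description of a regular cover of cost at most $(1+8/Q)\,\mathrm{Opt}$ can be found in time polynomial in $Q$, $\log N$ and the length of one entry. Either bound in theorem 24 suffices for this.

**Proof** (a) Let $\mu=t(C)$. Round each time below $\mu$ down to a multiple of $\mu/Q$. After scaling to integers, the precision is at most $1+\log Q$. Solve this instance exactly.

Suppose the resulting cover has $n$ trips of time at least $\mu$. Then $n\ge1$ and $n\mu\le\mathrm{Opt}$. By lemma 15, its schedule has at most $4n+1\le5n$ crossings. Restoring the true times adds at most $\mu/Q$ to each crossing.

(b) Round the times above $\mu$ as well. Replace those below $t(N)/(QN)$ by $\mu$. Truncate the others to their $\lceil\log Q\rceil+1$ leading binary digits, but not to less than $\mu$.

The rounding is monotone and leaves $O(Q\log(QN))$ distinct times. Their multiplicities can be found by binary search. The truncation adds at most $\mathrm{Opt}/Q$ to the error. There are fewer than $2N$ crossings, so the replacements by $\mu$ add at most $2t(N)/Q\le2\,\mathrm{Opt}/Q$. □

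## 5 Encoding Coin Problems

Section 3.2 showed that many shuttle sizes can be needed only if the times approach a limit very rapidly. We now choose times that do so, in such a way that the shuttles of prescribed sizes are all equally efficient.

Let $1\le w_1<\dots<w_n$ and $W\ge1$ be integers. Call $W$ *representable* if it is a non-negative integer combination of the $w_j$.

Construct $n$ classes with $M_j=w_j+1$, and let $C=M_n$. Define
$$v_j=2\prod_{i=j+1}^{n}(m_i+1)\quad(0\le j\le n),\qquad\lambda=v_0/2,\qquad\tau_j=\lambda-v_j\quad(1\le j\le n).$$
These times are increasing integers. They are positive because $m_1\ge2$. Add one more class, consisting of $WC$ *slow* people with time $\Lambda=\lambda(W+C)$.

**Lemma 26** For this instance, $\mathrm{Opt}\ge W(\Lambda+\lambda)+\tau_n$. Equality holds if and only if $W$ is representable.

**Proof** Let $T$ be a trip of class $j\le n$. Then

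$$
\begin{array}{ll}
 & \mathrm{weight}(T)\\
\ge & \quad\{\ \tau_i=\lambda-v_i\text{, and } T \text{ has at most } m_i\text{ members of class } i\ \}\\
 & \lambda(|T|+1)-v_j-\sum_{i\le j}m_iv_i\\
= & \quad\{\ m_iv_i=v_{i-1}-v_i\text{ and } v_0=2\lambda\ \}\\
 & \lambda(|T|-1).
\end{array}
$$

Since every $v_i$ is positive, equality holds exactly when $T=\{1,\dots,M_j\}$.

Taking $T=\{1,\dots,C\}$ shows that $\sum_pt(p)=WC\Lambda+\lambda(C-1)-\tau_n$. By (3), a cover has cost $W(\Lambda+\lambda)+\tau_n$ exactly when its total weight is
$$\Omega=W(C+1)\Lambda+\lambda(W+C-1).$$

Consider a regular cover. At least $W$ of its trips contain slow people. If more than $W$ do, its total weight is at least $(WC+W+1)\Lambda$, which exceeds $\Omega$.

Otherwise exactly $W$ trips contain slow people, and each consists of $C$ of them. These trips have total weight $W(C+1)\Lambda$. By (2), the other trips satisfy $\sum(|T|-1)=W+C-1$. The total weight is therefore at least $\Omega$, with equality exactly when each of the other trips has the form $\{1,\dots,M_j\}$.

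In the case of equality, one of those trips is $\{1,\dots,C\}$, because person $C$ must occur. It contributes $C-1$ to the sum, and the remaining trips give a representation of $W$.

Conversely, suppose $W=\sum_j y_jw_j$. Take $W$ disjoint full trips of slow people, the trip $\{1,\dots,C\}$, and $y_j$ copies of $\{1,\dots,M_j\}$ for each $j$. This is a regular cover of weight $\Omega$. The lemma follows from theorem 9 and lemma 5. □

**Example 27** For $(w_1,w_2)=(3,5)$ we get $(m_1,m_2)=(4,2)$ and $(v_0,v_1,v_2)=(30,6,2)$. So $\lambda=15$ and the times are 9 and 13. This is the instance given in the opening. The bound is missed for $W=1,2,4,7$ and attained for all other $W\geq 1$. □

Representability is NP-complete [Lue75]. Theorem 1(c) also needs a bound on the size of the numbers, so we include a reduction. It is of the standard kind, by way of exact cover [Kar72].

**Lemma 28** Let a 3-CNF formula have $\nu$ variables, clauses and literal occurrences in total. In polynomial time one can construct at most $2\nu$ numbers $w_j$ and a target $W$, all with $O(\nu)$ bits, such that $W$ is representable if and only if the formula is satisfiable.

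**Proof** Take the variables, clauses and occurrences as a ground set. For each variable and each truth value, form a set consisting of the variable and the occurrences which that value makes false. For each occurrence $o$ in a clause $Z$, form the sets $\{o,Z\}$ and $\{o\}$.

Some of these sets partition the ground set if and only if the formula is satisfiable. A partition must choose a value for each variable and a true occurrence for each clause, and the singletons absorb the remaining occurrences.

Number the ground set from 0 to $\nu-1$ and put $R=\nu2^\nu$. Encode each distinct set $Y$ by the number $|Y|R+\sum_{i\in Y}2^i$, and let $W=\nu R+2^\nu-1$. A partition clearly gives a representation of $W$.

Conversely, take a representation. Since $W<(\nu+1)R$, the sets used have total size at most $\nu$, counting repetitions. Their powers of two therefore add up to less than $R$. It follows that the total size is exactly $\nu$ and that these $\nu$ powers add up to $2^\nu-1$. A sum of $\nu$ powers of two with a repeated term has fewer than $\nu$ ones in binary. So the powers are distinct, and the sets form a partition. □

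**Proof of theorem 1(b) and (c)** Some optimal sequence comes from a regular cover and so has $K_1<N$. By theorem 9 and lemma 12, its profile is a certificate that can be checked in polynomial time. Lemmas 26 and 28 give NP-hardness. This proves (b).

In the instance obtained from a formula, $d\le2\nu+1$ and $\log N=O(\nu)$. The number $\lambda$ is a product of $O(\nu)$ factors with $O(\nu)$ bits each, so $\log\tau_d=O(\nu^2)$. An algorithm as in (c) would therefore decide 3-SAT in time $2^{o(\nu)}$. By the sparsification lemma [IPZ01], the Exponential Time Hypothesis excludes any algorithm that is subexponential in the number of variables plus clauses. □

The size bound in theorem 14 is also tight in terms of $B$, without any complexity assumption. Apply the encoding in lemma 28 to the $\nu$ singleton sets. The only representation of $W$ uses all $\nu$ numbers. Every cheapest cover then has fast trips of $\nu-1$ different classes, while $B=O(\nu^2)$.

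## 6 Conclusion

The torch problem has two parts. The first is the choice of trips that take at least as long as the $C$-th fastest person. This part may involve an enormous number of people and many different speeds, but apart from three integer variables it is a linear program with difference constraints. The second is the choice of shuttles among the fastest people. This is an integer knapsack problem, and any coin problem can occur in it.

For capacity 2 there are no fast trips with two members, so the second part is absent. For general capacity it cannot be avoided. Unless P = NP, no greedy rule or binary search solves all capacities exactly in time polynomial in the size of the bag. The knapsack is, however, costly to encode. Our construction uses $O(n^2)$ bits of precision for $n$ coins of $n$ bits each, and lemma 19 shows that such an expense is inherent. This is why $\sqrt B$ appears in both the upper and the lower bound.

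We have not tried to optimise the polynomial factor, and we have not implemented the algorithm. For the exact solution of an explicit list of $N$ distinct times, it does not improve on the dynamic program of [BT15]. It would be interesting to know whether, for fixed capacity, $\Phi$ can be minimised by a combinatorial algorithm in a number of arithmetic operations nearly linear in $d$.
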